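# RELAY: Constant-Memory, Minimax-Optimal Nonconvex Optimization for Nested Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large training sets often come divided into $n$ groups of $m$ samples. For nonconvex objectives of this form, the SILAGE method of Sokolov, Condat and Richtárik converges at a rate governed by the smoothness $L$ of the average, the across-group similarity $\delta_1$ and the within-group similarity $\delta_2$. It stores $n$ vectors and may evaluate a whole group in one iteration. We determine the optimal complexity under the same assumptions. With initial gap $\Delta_0$, reaching $\mathbb E\|\nabla f\|^2\le\epsilon<L\Delta_0$ takes

$$\Theta\Big(nm+\big[L+\min\{nL,\sqrt n\delta_1\}+\min\{mL,\sqrt m\delta_2\}+\min\{nmL,\,m\sqrt n\delta_1,\,\sqrt{nm}\delta_2\}\big]\frac{\Delta_0}{\epsilon}\Big)$$

component gradients. The lower bound holds for all randomized algorithms. The upper bound is attained by RELAY, a single-loop method that stores $O(1)$ vectors and evaluates at most five component gradients per iteration. For $n=m$, it can improve on the best earlier bound by a factor of $\sqrt n$. We also determine the optimal complexity under the Polyak–Łojasiewicz condition and extend both results to deeper hierarchies.

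## 1 Introduction

### 1.1 The centralized double-sum problem

Training data are commonly organized by source, storage shard or cluster. Empirical risk minimization then takes the form

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\frac1m\sum_{j=1}^m f_{i,j}(x),\tag{1}$$

with $N:=nm$ differentiable, possibly nonconvex components. We seek a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ and count component gradients.

Sokolov, Condat and Richtárik [10] describe the heterogeneity of (1) by two constants, $\delta_1$ across groups and $\delta_2$ within groups (see Section 2). Their method SILAGE needs $O(nm+\mathcal L_{\rm S}\Delta_0/\epsilon)$ gradients, where

$$\mathcal L_{\rm S}=\begin{cases}nL+\sqrt{nm}\,\delta_2,&m\ge n,\\ mL+m\sqrt{n-m}\,\delta_1+\sqrt{nm}\,\delta_2,&n>m.\end{cases}$$

We show that the best possible coefficient, for all $n$ and $m$, is

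$$\mathcal L:=L+\min\{nL,\sqrt n\,\delta_1\}+\min\{mL,\sqrt m\,\delta_2\}+\min\{nmL,\ m\sqrt n\,\delta_1,\ \sqrt{nm}\,\delta_2\}.\tag{2}$$

### 1.2 Related work and contributions

One family of methods relies on **periodic full gradients**. It includes SARAH [7], SPIDER [2] and PAGE [4]. Tyurin et al. [11] analyze PAGE under similarity, including a two-stage sampling variant called D-PAGE in [10]. SNVRG [14] nests several recursive estimators. BVR-L-SGD [6] combines full gradients, stratified corrections and local recursive steps to save communication.

A second family **avoids stopping for full gradients**. SILVER [8] stores one vector per sample, and SILAGE stores one per group. Medyakov et al. [5] use $O(1)$ vectors, but their nonconvex coefficient is linear in $N$. Jiang, Yu and Li [3, Section 5] let a snapshot gradient arrive late and retain the recursive corrections made in the meantime.

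The **lower bounds** closest to ours concern flat sums. They assume mean-squared smoothness [2, 13] or a single similarity constant [8]. Peng, Tang and Jia [9] recently settled the flat problem under individual smoothness for randomized algorithms, both with and without the Polyak–Łojasiewicz (PŁ) condition. These results do not separate $\delta_1$ from $\delta_2$.

Our contributions are as follows.

- **Optimal complexity.** RELAY needs $O(nm+\mathcal L\Delta_0/\epsilon)$ gradients (Corollary 1), and no randomized algorithm can improve this by more than a constant factor (Theorem 2).
- **Constant memory and iteration cost.** RELAY stores $O(1)$ vectors and evaluates at most five component gradients per iteration. The corresponding figures for SILAGE are $O(n)$ and $O(m)$.
- **A threshold between two sampling rules.** Sampling one component per group gives the optimal rate when $\delta_1\ge\delta_2/\sqrt m$. Below this threshold, sampling one whole group does, and the term $\sqrt{nm}\,\delta_2$ is no longer necessary.
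- **PŁ functions and deeper hierarchies.** We obtain matching bounds under the PŁ condition (Theorem 3) and for sums nested to any fixed depth (Theorem 4).

RELAY builds on recursive differences [2, 7], their nesting [6, 14] and delayed snapshots [3]. We apply the delay at every level and choose the levels from the similarity constants. The lower bound builds on gated chains [1], orthogonal copies [2, 13] and geometrically shrinking scales [9, 12]. We place the copies in the $n\times m$ array in four ways, one for each term of (2).

**Table 1.** Each complexity has the form $nm+(\text{coefficient})\cdot\Delta_0/\epsilon$, up to constants. Baseline bounds are quoted from [10]. For the smallest admissible constants, $L_+\ge L$, $\bar\delta_2\ge\delta_2$ and $\delta_{\rm flat}\ge\max\{\delta_1,\delta_2\}$.

| Method | Stored vectors | Most gradients in one iteration | Coefficient |
|---|---|---|---|
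| PAGE [4, 11] | $O(1)$ | $nm$ | $L+\sqrt{nm}\,\delta_{\rm flat}$ |
| SILVER [8] | $O(nm)$ | $O(1)$ | $L_++\sqrt{nm}\,\delta_{\rm flat}$ |
| D-PAGE [11], $m\ge n$ | $O(1)$ | $nm$ | $nL+\sqrt{nm}\,\bar\delta_2$ |
| D-PAGE [11], $n>m$ | $O(1)$ | $nm$ | $mL+\sqrt{m(n-m)}\,\delta_1+\sqrt{nm}\,\bar\delta_2$ |
| SILAGE [10] | $O(n)$ | $O(m)$ | $\mathcal L_{\rm S}$ |
| **RELAY** | $O(1)$ | $5$ | $\mathcal L$ |
| **Lower bound** | any | any | $\mathcal L$ |

**Terminology.** An *algorithm* adaptively chooses triples $(i,j,x)$ and receives $f_{i,j}(x)$ and $\nabla f_{i,j}(x)$. It may randomize, know all problem constants, query arbitrary points and output a point it never queried. Its *cost* is its worst-case expected number of queries, over all admissible instances in all dimensions. Constants in $O,\Omega,\Theta$ are universal.

## 2 Assumptions

We use the assumptions of [10]. For a differentiable function $h$, write $D_h(x,y):=\nabla h(x)-\nabla h(y)$. The inequalities in Assumptions 2–4 are required for all $x,y\in\mathbb R^d$.

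**Assumption 1 (Lower boundedness).** The value $f^{\inf}:=\inf f$ is finite, and $f(x^0)-f^{\inf}\le\Delta_0$.

**Assumption 2 (Smoothness of the average).** For some $L>0$, $\|D_f(x,y)\|\le L\|x-y\|$.

**Assumption 3 (Across-group similarity).**
$$\frac1n\sum_i\|D_{f_i}(x,y)-D_f(x,y)\|^2\le\delta_1^2\|x-y\|^2.$$

**Assumption 4 (Within-group similarity).**
$$\frac1{nm}\sum_{i,j}\|D_{f_{i,j}}(x,y)-D_{f_i}(x,y)\|^2\le\delta_2^2\|x-y\|^2.$$

We allow $\delta_1,\delta_2\in[0,\infty]$, where $\infty$ means that the assumption is dropped. Thus we also cover Theorem 1 of [10], which does not use Assumption 3.

It is convenient to write $\mathcal L=\sum_{k=0}^3N_k\ell_k$, where $(N_0,N_1,N_2,N_3):=(1,n,m,nm)$ and

$$\ell_0:=L,\quad \ell_1:=\min\Big\{L,\frac{\delta_1}{\sqrt n}\Big\},\quad \ell_2:=\min\Big\{L,\frac{\delta_2}{\sqrt m}\Big\},\quad \ell_3:=\min\Big\{L,\frac{\delta_1}{\sqrt n},\frac{\delta_2}{\sqrt{nm}}\Big\}.$$

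The lower bound explains these numbers: the assumptions leave room for $N_k$ independent problems, each with smoothness of order $\ell_k$.

## 3 RELAY Algorithm and Convergence Results

A *sampling* of size $b$ with constant $\sigma$ is a random list $\mathcal B$ of $b$ component indices such that, for all $x,y$, the average $\frac1b\sum_{\xi\in\mathcal B}D_{f_\xi}(x,y)$ has mean $D_f(x,y)$ and variance at most $\sigma^2\|x-y\|^2$. We use three samplings, whose constants are verified in Lemma 2.

| Sampling | List | $b$ | $\sigma^2$ |
|---|---|---|---|
| single | one uniform component | $1$ | $\delta_1^2+\delta_2^2$ |
| stratified | one independent uniform component per group | $n$ | $\delta_2^2/n$ |
| whole-group | all components of one uniform group | $m$ | $\delta_1^2$ |

A *plan* consists of periods $1=b_0,b_1,\dots,b_K=N$, each dividing the next. For each $p<K$ it also specifies a switch $\alpha_p\in\{0,1\}$ and a sampling $\mathcal S_p$ of size $b_p$ with constant $\sigma_p$. The list $\mathcal S_K$ contains every component once. For problem (1) we take $K=2$.

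RELAY runs $K+1$ *streams*, each processing one component per iteration. Stream $p<K$ estimates the change in $\nabla f$ over a recent segment of $b_p$ steps. Stream $K$ computes the gradient at a past iterate. When a stream finishes a segment, its result replaces the estimates of the preceding stream on that segment.

> **Algorithm 1: RELAY**
>
> **Input:** a plan, a stepsize $\gamma>0$, a point $x^0$ and an initial estimate $g^{\rm in}$.
>
> **Initialize:** $v=g^{\rm in}$, $y_p=x^0$ for $p\le K$, and $u_{p,0}=u_{p,1}=0$ for $p<K$.
>
> For $t=0,1,\dots$:
>
> 1. For $p=0,1,\dots,K$, in this order:
>    - If $b_p\mid t$, set $z_p\leftarrow y_p$, then $y_p\leftarrow x^t$ and $w_p\leftarrow0$. Start a fresh independent list from $\mathcal S_p$.
>    - Let $\xi$ be the next entry of this stream's list. If $p<K$, add $\frac{\alpha_p}{b_p}D_{f_\xi}(y_p,z_p)$ to $w_p$. If $p=K$, add $\frac1N\nabla f_\xi(y_K)$ to $w_K$.
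>    - If $b_p\mid t+1$, put $r=(t+1)/b_p-2$ and do the following.
>      - If $p<K$, add $w_p$ to $u_{p,\lfloor rb_p/b_{p+1}\rfloor\bmod2}$. If $p=K$, set $v\leftarrow w_K$.
>      - If $p>0$, set $u_{p-1,\,r\bmod2}\leftarrow0$.
> 2. Set $g^t=v+\sum_{p<K}(u_{p,0}+u_{p,1})$ and $x^{t+1}=x^t-\gamma g^t$.

An iteration evaluates at most $2K+1$ component gradients, and the state consists of $O(K)$ vectors. Our lists can be generated one entry at a time. Stream $K$ does assemble full gradients, but it spreads each of them over $N$ ordinary iterations.

### 3.1 Convergence for all $n$ and $m$

For $p<K$, define

$$\omega_p:=\begin{cases}\sigma_p\sqrt{b_p/b_{p+1}},&\alpha_p=1,\\ L,&\alpha_p=0,\end{cases}$$

and let $E_0:=\|g^{\rm in}-\nabla f(x^0)\|^2$.

**Theorem 1 (General convergence).** *Let Assumptions 1 and 2 hold. Run RELAY with any plan and with*

$$0<\gamma\le\Big(L+3\sum_{p<K}b_{p+1}\omega_p\Big)^{-1}.$$

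*If $T\ge1$ and $\tilde x^T$ is drawn uniformly from $x^0,\dots,x^{T-1}$, then*

$$\mathbb E\|\nabla f(\tilde x^T)\|^2\le\frac{2\Delta_0}{\gamma T}+\frac{2NE_0}{T}.$$

*If $g^{\rm in}=0$ and $\tilde x^T$ is instead drawn uniformly from $x^{N-1},\dots,x^{N+T-2}$, the bound holds without its second term.*

We define the *optimal plan* as follows. Stream $0$ uses the single sampling.

- If $\ell_3=L$, stream $1$ also uses the single sampling, and $\alpha_0=\alpha_1=0$.
- Otherwise set $\alpha_1=1$. Stream $1$ uses the stratified sampling if $\delta_1\ge\delta_2/\sqrt m$, and the whole-group sampling if not. Set $\alpha_0=1$ exactly when $\sigma_0/\sqrt{b_1}\le L$.

**Corollary 1 (Complexity).** *Under Assumptions 1–4, run RELAY with the optimal plan, $\gamma=1/(6\mathcal L)$ and $g^{\rm in}=\nabla f(x^0)$. It reaches $\mathbb E\|\nabla f(\tilde x^T)\|^2\le\epsilon$ with at most*

$$nm+5\Big\lceil\frac{12\,\mathcal L\Delta_0}{\epsilon}\Big\rceil$$

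*component gradients, including initialization. With $g^{\rm in}=0$, the same holds with $5nm$ in place of $nm$.*

The choice of plan uses the problem constants. If one wants them to enter only through the stepsize, as in SILAGE, one can always use the stratified plan with both switches on. Theorem 1 then gives the coefficient $O(L+\sqrt n\,\delta_1+\sqrt{nm}\,\delta_2)$.

### 3.2 A matching lower bound

**Theorem 2 (Lower bound).** *Let $n,m\ge1$, $L,\Delta_0>0$, $\delta_1,\delta_2\in[0,\infty]$ and $0<\epsilon<L\Delta_0$. Every algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ under Assumptions 1–4 has cost*

$$\Omega\Big(nm+\mathcal L\frac{\Delta_0}{\epsilon}\Big).$$

For $\epsilon\ge2L\Delta_0$, the point $x^0$ already meets the target. The theorem therefore covers the nontrivial range of $\epsilon$ up to a factor of two.

### 3.3 Comparison with closely related baselines

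**Comparison with SILAGE.** We always have $\mathcal L\le2\mathcal L_{\rm S}$. For $m\ge n$ this is immediate from (2). For $n>m$ it follows from $m(n-m)\ge n-1\ge n/2$. In the latter regime, RELAY replaces $mL$ by $L$ and $m\sqrt{n-m}\,\delta_1$ by at most $\sqrt n\,\delta_1$.

**Comparison with PAGE variants and SILVER.** The same inequalities show that $\mathcal L$ is at most three times every baseline coefficient in Table 1. Each of those coefficients is at least $\sqrt{nm}\,\delta_2$, even when $\delta_1=0$. In that case $\mathcal L\le L+\sqrt m\,\delta_2$.

**Table 2.** Orders of the coefficients when $n=m$.

| Data | $\delta_1$ | $\delta_2$ | SILAGE | Best baseline in Table 1 | Optimal |
|---|---|---|---|---|---|
| distinct, coherent groups | $L$ | $L/\sqrt n$ | $nL$ | $nL$ | $\sqrt n\,L$ |
| similar, diverse groups | $L/n$ | $L$ | $nL$ | $nL$ | $\sqrt n\,L$ |
| similar, coherent groups | $L/\sqrt n$ | $L/n$ | $nL$ | $\sqrt n\,L$ | $L$ |

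These comparisons concern oracle complexity, and we report no experiments. Optimality refers to the averaged Assumptions 3 and 4 in unrestricted dimension.

## 4 Additional Results

**The PŁ condition.** Our first extension concerns linear convergence.

**Assumption 5 (PŁ).** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^{\inf})$.

Define

$$\Lambda_\mu(\ell):=\frac{\mu}{\log(1+\mu/\ell)},\qquad \mathcal L_\mu:=\sum_{k=0}^3N_k\Lambda_\mu(\ell_k),$$

with $\Lambda_\mu(0):=0$ and $\Lambda_0(\ell):=\ell$. Thus $\mathcal L_0=\mathcal L$.

**Theorem 3 (Optimal linear rate).** *Under Assumptions 1–5, RELAY with the optimal plan, $\gamma=1/(6\mathcal L_\mu)$ and $g^{\rm in}=\nabla f(x^0)$ satisfies*

$$\mathbb Ef(x^T)-f^{\inf}\le e^{-\gamma\mu T}\Delta_0.$$

*If $L\ge2\mu$ and $0<\epsilon\le\Delta_0/16$, the optimal cost of guaranteeing $\mathbb Ef(\hat x)-f^{\inf}\le\epsilon$ is*

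$$\Theta\Big(nm+\sum_{k=0}^3\frac{N_k}{\log(1+\mu/\ell_k)}\,\log\frac{\Delta_0}\epsilon\Big),$$

*where terms with $\ell_k=0$ are zero.*

The PŁ bounds of [10] contain $nm\log(\Delta_0/\epsilon)$. Theorem 3 shows that this product can be avoided when either similarity constant is small. For $m=1$ and $\delta_1=L$, it recovers the flat rate of [9] under mean-squared smoothness.

**Deeper hierarchies.** Let the components be the leaves of a tree with branching factors $n_1,\dots,n_K\ge2$, so that $N=\prod_an_a$. For a node $u$, let $f_u$ be the average of the leaves below it, and let $u^-$ be its parent. Replace Assumptions 3 and 4 by

$$\operatorname*{avg}_{u\text{ of depth }a}\|D_{f_u}(x,y)-D_{f_{u^-}}(x,y)\|^2\le\delta_a^2\|x-y\|^2,\qquad a\in[K].\tag{3}$$

For $I\subseteq[K]$, put

$$N_I:=\prod_{a\in I}n_a,\qquad \ell_I:=\min\Big\{L,\ \min_{a\in I}\frac{\delta_a}{\sqrt{N_{I\cap[a]}}}\Big\},\qquad\mathcal M_\mu:=\max_{I\subseteq[K]}N_I\Lambda_\mu(\ell_I),$$

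with $N_\emptyset=1$ and $\ell_\emptyset=L$.

**Theorem 4 (Arbitrary depth).** *Under Assumptions 1, 2 and (3), for $0<\epsilon<L\Delta_0$, the optimal cost is*

$$\Omega(N+\mathcal M_0\Delta_0/\epsilon)\qquad\text{and}\qquad O(N+K^2\mathcal M_0\Delta_0/\epsilon).$$

*If Assumption 5 also holds, $L\ge2\mu$ and $0<\epsilon\le\Delta_0/16$, the same bounds hold for the objective gap with $\mathcal M_0\Delta_0/\epsilon$ replaced by $(\mathcal M_\mu/\mu)\log(\Delta_0/\epsilon)$. RELAY attains both upper bounds.*

These bounds match for fixed $K$. In general they differ by a factor $O(\log^2N)$, since $K\le\log_2N$.

## Appendix A: Auxiliary results

**Lemma 1 (Inexact descent [4]).** *If $f$ is $L$-smooth and $x^+=x-\gamma g$, then*

$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\|g-\nabla f(x)\|^2-\frac{1-\gamma L}{2\gamma}\|x^+-x\|^2.$$

*Proof.* Substitute $2\langle\nabla f(x),g\rangle=\|\nabla f(x)\|^2+\|g\|^2-\|g-\nabla f(x)\|^2$ into the smoothness inequality. ∎

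**Lemma 2 (Sampling constants).** *Under Assumptions 3 and 4, the three samplings of Section 3 have the stated constants.*

*Proof.* All three are unbiased. Let $V_1$ and $V_2$ be the left sides of Assumptions 3 and 4. The single sampling has variance $V_1+V_2$, by the law of total variance. The stratified sampling has variance $V_2/n$, by independence. The whole-group average equals $D_{f_i}(x,y)$ for a uniform $i$, so its variance is $V_1$. ∎

**Lemma 3 (Logarithmic mean).** *For $\mu,\ell\ge0$, the function $\Lambda_\mu$ is nondecreasing and*

$$\ell\le\sqrt{\ell(\ell+\mu)}\le\Lambda_\mu(\ell)\le\ell+\mu.$$

*Moreover, $\Lambda_\mu(\sum_ic_it_i)\le\sum_ic_i\Lambda_\mu(t_i)$ whenever $t_i\ge0$ and $c_i\ge1$.*

*Proof.* We have $\Lambda_\mu(\ell)=\int_0^1(\ell+\mu)^\theta\ell^{1-\theta}\,d\theta$. The integrand is at most $\ell+\mu$, and Jensen's inequality in $\theta$ gives the lower bound. The integrand is also nondecreasing and concave in $\ell$. A concave function on $[0,\infty)$ that vanishes at zero is subadditive and satisfies $\Lambda_\mu(ct)\le c\Lambda_\mu(t)$ for $c\ge1$. ∎

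## Appendix B: Upper bounds for RELAY

### B.1 Key variance lemmas

Set $x^t:=x^0$ for $t<0$, and let $X_t:=\mathbb E\|x^{t+1}-x^t\|^2$. Every iterate takes finitely many values, so all expectations are finite.

Call the time interval $[rb_p,(r+1)b_p]$ *segment* $(p,r)$. Stream $p$ starts working on it in iteration $(r+1)b_p$ and completes it in iteration $(r+2)b_p-1$. For $p<K$, the result is

$$W_{p,r}=\frac{\alpha_p}{b_p}\sum_{\xi\in\mathcal B_{p,r}}D_{f_\xi}\big(x^{(r+1)b_p},x^{rb_p}\big),$$

where $\mathcal B_{p,r}$ is the list used. We set $W_{p,r}=0$ for $r<0$.

**Lemma 4 (Estimator error).** *For every $t\ge0$,*

$$g^t-\nabla f(x^t)=\mathbf 1_{\{t<N-1\}}\big(g^{\rm in}-\nabla f(x^0)\big)+\sum_{p<K}e_p^t,$$

*where*

$$\mathbb E\|e_p^t\|^2\le2b_{p+1}\omega_p^2\sum_{s=t-2b_{p+1}}^{t-1}X_s.$$

*Proof.* Put $\tau_p:=b_p(\lfloor(t+1)/b_p\rfloor-1)$. When $g^t$ is formed, stream $p$ has completed the segments ending at or before $\tau_p$. Since $b_p\mid b_{p+1}$,

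$$t=\tau_0\ge\tau_1\ge\dots\ge\tau_K,\qquad\tau_p>t-2b_p.$$

We first identify the contents of the buffers. Segment $(p,r)$ lies in segment $(p+1,r')$, where $r'=\lfloor rb_p/b_{p+1}\rfloor$. Its result is added to $u_{p,r'\bmod2}$ in iteration $(r+2)b_p-1$, and

$$r'b_{p+1}-1<(r+2)b_p-1\le(r'+2)b_{p+1}-1.$$

That buffer is therefore next cleared in iteration $(r'+2)b_{p+1}-1$, when segment $(p+1,r')$ is completed. This remains true in the case of equality, because stream $p$ acts before stream $p+1$. Hence

$$u_{p,0}+u_{p,1}=\sum_{r:\ \tau_{p+1}\le rb_p<\tau_p}W_{p,r}.$$

If $t\ge N-1$, then $v=\nabla f(x^{\tau_K})$. Otherwise $v=g^{\rm in}$ and $x^{\tau_K}=x^0$. Telescoping gives the decomposition, with

$$e_p^t:=\sum_{r:\ \tau_{p+1}\le rb_p<\tau_p}\Big(W_{p,r}-D_f\big(x^{(r+1)b_p},x^{rb_p}\big)\Big).$$

If $\alpha_p=0$, then $\|e_p^t\|\le L\|x^{\tau_p}-x^{\tau_{p+1}}\|$. These two iterates are at most $2b_{p+1}$ steps apart, so Cauchy–Schwarz gives the bound.

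Suppose $\alpha_p=1$. The lists started before iteration $(r+1)b_p$ determine both endpoints of segment $(p,r)$ and all earlier summands of $e_p^t$. The list $\mathcal B_{p,r}$ is independent of them. The summands are thus martingale differences, and

$$\mathbb E\|e_p^t\|^2\le\sigma_p^2\sum_r\mathbb E\|x^{(r+1)b_p}-x^{rb_p}\|^2\le b_p\sigma_p^2\sum_{s=\tau_{p+1}}^{\tau_p-1}X_s.$$

Finally, $b_p\sigma_p^2=b_{p+1}\omega_p^2$. ∎

The next lemma serves both the nonconvex case ($\mu=0$) and the PŁ case. Define

$$A_\mu:=\sum_{p<K}b_{p+1}\Lambda_\mu(\omega_p),\qquad Y_t:=\frac\gamma2\,\mathbb E\|g^t-\nabla f(x^t)\|^2-\frac{1-\gamma L}{2\gamma}X_t.$$

**Lemma 5 (Weighted error sum).** *Let $\mu\ge0$, $0<\gamma\le(L+3A_\mu)^{-1}$ and $\beta_t:=e^{\gamma\mu(t+1)}$. Then*

$$\sum_{t=0}^{T-1}\beta_tY_t\le\gamma NE_0\,e^{\gamma\mu N}.$$

*Proof.* Fix $p$, and write $b=b_{p+1}$ and $\omega=\omega_p$. We claim that $\omega e^{\gamma\mu b}\le\Lambda_\mu(\omega)$. This is clear if $\mu\omega=0$. Otherwise $\gamma b\Lambda_\mu(\omega)\le1/3$, so $\gamma\mu b\le\frac12\log(1+\mu/\omega)$. Thus $\omega e^{\gamma\mu b}\le\sqrt{\omega(\omega+\mu)}$, and Lemma 3 proves the claim.

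Let $Z:=\sum_{t<T}\beta_tX_t$. In Lemma 4, a given $X_s$ occurs for at most $2b$ values of $t$, each with $\beta_t\le e^{2\gamma\mu b}\beta_s$. Hence

$$\sum_{t<T}\beta_t\,\mathbb E\|e_p^t\|^2\le\big(2b\omega e^{\gamma\mu b}\big)^2Z\le\big(2b\Lambda_\mu(\omega)\big)^2Z.$$

By Minkowski's inequality, $\sum_{t<T}\beta_t\mathbb E\|\sum_pe_p^t\|^2\le4A_\mu^2Z$. Including the initialization term gives

$$\sum_{t<T}\beta_t\,\mathbb E\|g^t-\nabla f(x^t)\|^2\le2NE_0e^{\gamma\mu N}+8A_\mu^2Z.$$

The lemma follows because $8\gamma^2A_\mu^2\le(3\gamma A_\mu)^2\le3\gamma A_\mu\le1-\gamma L$. ∎

**Lemma 6 (The optimal plan).** *For the optimal plan and every $\mu\ge0$, $L+3A_\mu\le6\mathcal L_\mu$.*

*Proof.* If $\ell_3=L$, then $A_\mu=(1+N)\Lambda_\mu(L)\le\mathcal L_\mu$, and $L\le\mathcal L_\mu$ gives the claim.

Otherwise $\omega_0=\min\{L,\sigma_0/\sqrt{b_1}\}$, with $\sigma_0\le\delta_1+\delta_2$. There are two cases.

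- For the stratified sampling, $b_1=N_1$ and $\omega_1=\delta_2/\sqrt{nm}=\ell_3$. Also $\omega_0\le\ell_1+\delta_2/\sqrt n=\ell_1+\sqrt m\,\ell_3$.
- For the whole-group sampling, $b_1=N_2$ and $\omega_1=\delta_1/\sqrt n=\ell_3$. Also $\omega_0\le\ell_2+\delta_1/\sqrt m\le\ell_2+\sqrt n\,\ell_3$.

With $k=1$ or $k=2$ respectively, we have $\omega_0\le\ell_k+(N/b_1)\ell_3$. Lemma 3 gives $A_\mu\le N_k\Lambda_\mu(\ell_k)+2N\Lambda_\mu(\ell_3)$. Since $L\le\Lambda_\mu(\ell_0)$, the claim follows. ∎

### B.2 Proofs for general nonconvex functions

*Proof of Theorem 1.* Lemma 1 gives

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\frac\gamma2\,\mathbb E\|\nabla f(x^t)\|^2+Y_t.\tag{4}$$

Sum over $t<T$ and apply Lemma 5 with $\mu=0$. This yields

$$\frac\gamma2\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\Delta_0+\gamma NE_0,$$

which is the first claim.

If $g^{\rm in}=0$, induction shows that $g^t=0$ for $t<N-1$. Hence $x^{N-1}=x^0$ and $X_s=0$ for $s<N-1$. Repeat the proof of Lemma 5 over $N-1\le t<N-1+T$. The initialization term of Lemma 4 is absent on this range, so $\sum_tY_t\le0$. Summing (4) over the same range proves the second claim. ∎

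*Proof of Corollary 1.* By Lemma 6, the stepsize is admissible. Take $T=\lceil12\mathcal L\Delta_0/\epsilon\rceil$ in Theorem 1. Each iteration costs at most five gradients. Exact initialization adds $N$ gradients, whereas zero initialization adds $N-1$ iterations. ∎

### B.3 Analysis under the Polyak–Łojasiewicz condition

*Proof of the upper bound in Theorem 3.* Let $\Gamma_t:=\mathbb Ef(x^t)-f^{\inf}$. By (4) and Assumption 5,

$$\Gamma_{t+1}\le(1-\gamma\mu)\Gamma_t+Y_t\le e^{-\gamma\mu}\Gamma_t+Y_t.$$

Multiply by $\beta_t$ and sum over $t<T$. Lemmas 5 and 6, with $E_0=0$, give $e^{\gamma\mu T}\Gamma_T\le\Delta_0$. The cost is therefore at most $N+5\lceil(6\mathcal L_\mu/\mu)\log(\Delta_0/\epsilon)\rceil$. ∎

## Appendix C: Lower bounds

By translation we may take $x^0=0$. We use finitely supported distributions over instances. A lower bound on the average error then holds for at least one instance.

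### C.1 The additive term

**Lemma 7.** *Any algorithm of cost at most $N/16$ has average errors $\mathbb E\|\nabla f(\hat x)\|^2\ge L\Delta_0$ and $\mathbb E[f(\hat x)-f^{\inf}]\ge\Delta_0/2$ on a distribution of instances satisfying Assumptions 1–5 with $\delta_1=\delta_2=0$ and $\mu=L$.*

*Proof.* Take $d=1$. Choose a component $\xi^*$ and a value $\vartheta\in\{\pm\sqrt{2L\Delta_0}\}$ uniformly and independently. Set

$$f_\xi(x)=\tfrac L2x^2-\mathbf 1_{\{\xi=\xi^*\}}N\vartheta x.$$

Then $f'(x)=Lx-\vartheta$ and $f-f^{\inf}=(f')^2/(2L)$, so the assumptions hold.

Consider the *null run*, in which every query is answered using $\frac L2x^2$. Let $\mathcal E$ be the event that it stops within $N/4$ queries without querying $\xi^*$. If $\mathcal E$ fails, then either $\xi^*$ occurs among its first $\lfloor N/4\rfloor$ queries, or the true run makes more than $N/4$ queries. Each alternative has probability at most $1/4$, the second by Markov's inequality. So $\Pr(\mathcal E)\ge1/2$.

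On $\mathcal E$ the two runs agree. The event $\mathcal E$ and the null output are jointly independent of $\vartheta$. Hence $\mathbb E(L\hat x-\vartheta)^2\ge\vartheta^2/2=L\Delta_0$, which gives both bounds. ∎

### C.2 A hidden chain

Let $\Phi(v)=(1+\sin v)/2$ on $[-\pi/2,\pi/2]$, extended by $0$ on the left and $1$ on the right. Let $\Psi(v)=\Phi(2\pi v-3\pi/2)$. Both functions are nondecreasing and have bounded Lipschitz derivatives. We use the following facts:

- $(\Phi')^2=\Phi(1-\Phi)$ everywhere, and $\Phi'\ge1/4$ on $[-1,1]$.
- $\Psi=\Psi'=0$ on $(-\infty,1/2]$, while $\Psi=1$ and $\Psi'=0$ on $[1,\infty)$.

Fix an integer $T\ge1$ and numbers $q\in(0,1]$ and $\lambda\ge0$ with $\lambda q\le1/8$. Put $s_r:=q^{r-1}$ and $S:=\sum_{r=1}^{2T}s_r^2\in[1,2T]$. For $y\in\mathbb R^{2T}$, with $y_0:=1$, define

$$G(y):=\sum_{r=1}^{2T}s_r^2\Big[1-\Psi\Big(\frac{y_{r-1}}{s_r}\Big)\Phi\Big(\frac{y_r}{s_r}\Big)\Big].$$

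Then $0\le G\le S$. Differentiating gives

$$\partial_rG(y)\le-s_r\Psi(y_{r-1}/s_r)\,\Phi'(y_r/s_r)\le0,\qquad\partial_rG(y)=0\ \text{ if }|y_r|\ge2.\tag{5}$$

For an injection $\iota:[2T]\to[d_0]$ and $x\in\mathbb R^{d_0}$, write $x_\iota=(x_{\iota(1)},\dots,x_{\iota(2T)})$. Let $x_-=\max\{-x,0\}$ coordinatewise. Define

$$H_\iota(x):=\Big[1-\Psi\Big(\frac{\|x\|}{4R}\Big)\Big]G(x_\iota),\qquad P(x):=\frac\lambda2\|x\|^2+\frac12\|x_-\|^2+\frac12(\|x\|-R)_+^2,$$

and $F_\iota:=P+H_\iota$. Thus $F_\iota\ge0$ and $F_\iota(0)\le S$.

We now choose $R$. Each summand of $G$ has an $O(1)$-Lipschitz gradient, because the scale $s_r$ cancels. Each coordinate occurs in at most two summands. Hence $\nabla G$ is $O(1)$-Lipschitz and has norm $O(\sqrt T)$. The gradient of the cutoff factor has norm $O(1/R)$ and is $O(1/R^2)$-Lipschitz. By the product rule and $G\le2T$, there is a universal $C_0\ge2$ such that, for every $R\ge\sqrt{2T}$,

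$$\nabla H_\iota\text{ is }C_0\text{-Lipschitz},\qquad\|\nabla H_\iota\|\le C_0\sqrt{2T}.$$

Fix $R:=2C_0\sqrt{2T}$. The last two terms of $P$ are halved squared distances to convex sets, so they are convex and $1$-smooth. Consequently $F_\iota$ is $(\lambda+2C_0)$-smooth. If $\lambda>C_0$, it is also $(\lambda-C_0)$-strongly convex.

Let $J(x):=\{h:x_h>s_{2T+1}/2\}$ if $\|x\|\le4R$, and $J(x):=\emptyset$ otherwise. Then $|J(x)|\le B:=64R^2/s_{2T+1}^2$. Fix an integer $d_0\ge2T+8T^2B$. Call $x$ *unfinished* if $\iota(r)\notin J(x)$ for all $T\le r\le2T$.

**Lemma 8 (Geometry of the chain).**

*(a) If $x$ is unfinished, then $\|\nabla F_\iota(x)\|^2\ge q^{2T}/128$ and $F_\iota(x)\ge q^{2T}S/2$.*

*(b) If $\lambda=0$, then $\min F_\iota=0$ and $F_\iota\le34S\|\nabla F_\iota\|^2$ everywhere.*

*Proof.* Write $F=F_\iota$ and $H=H_\iota$. If $\lambda=0$, then $F$ vanishes at the point with $x_\iota=(2,\dots,2)$ and all other coordinates zero. This proves the first part of (b).

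*Outer region: $\|x\|>2R$.* Here $\langle\nabla P(x),x\rangle\ge(\|x\|-R)\|x\|\ge\|x\|^2/2$, while $\|\nabla H\|\le R/2\le\|x\|/4$. Hence $\|\nabla F(x)\|\ge\|x\|/4\ge1$. Also $F(x)\ge R^2/2\ge S$, which proves (a). If $\lambda=0$, then

$$F(x)\le\|x\|^2+2T\le2\|x\|^2\le32\|\nabla F(x)\|^2,$$

which proves (b).

*Inner region: $\|x\|\le2R$.* Here the cutoff equals $1$ and has zero gradient. Put

$$y=x_\iota,\qquad a=\lambda x-x_-+\nabla H(x),\qquad\zeta=(\|x\|-R)_+.$$

Then $\nabla F(x)=a+\zeta x/\|x\|$, where the last term is omitted if $\zeta=0$. By (5), $a_hx_h\ge0$ except on at most $2T$ coordinates, each with $|x_h|<2$. Therefore $\langle a,x\rangle\ge-2\sqrt{2T}\|a\|\ge-R\|a\|/2$. Since $\zeta>0$ implies $\|x\|>R$,

$$\|\nabla F(x)\|^2\ge\|a\|^2+\zeta^2-\zeta\|a\|\ge\tfrac12(\|a\|^2+\zeta^2).\tag{6}$$

Let $r^*$ be the first $r\in[2T]$ with $y_r<s_{r+1}$, or $2T+1$ if there is none. For $r\le\min\{r^*,2T\}$ we have $\Psi(y_{r-1}/s_r)=1$, so

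$$a_{\iota(r)}\le\lambda y_r-(y_r)_--s_r\Phi'(y_r/s_r).\tag{7}$$

Take $r=r^*\le2T$. If $y_r<-s_r$, the right side is at most $-s_r$. Otherwise $|y_r/s_r|\le1$, and it is at most $(\lambda q-1/4)s_r$. In both cases,

$$|a_{\iota(r^*)}|\ge(1/4-\lambda q)s_{r^*}\ge s_{r^*}/8.\tag{8}$$

If $x$ is unfinished, then $y_r\le s_{r+1}/2$ for $T\le r\le2T$. Thus $r^*\le T$, and (6) and (8) give the gradient bound in (a). Also $\Psi(y_{r-1}/s_r)=0$ for $r>T$, so

$$F(x)\ge\sum_{r>T}s_r^2=q^{2T}\sum_{r\le T}s_r^2\ge q^{2T}S/2.$$

For (b), let $\lambda=0$. If $r<r^*$, then $y_r>0$ and $\Phi(y_r/s_r)\ge1/2$. By (7), the $r$-th summand of $G$ satisfies

$$s_r^2\big(1-\Phi(y_r/s_r)\big)\le2s_r^2\Phi'(y_r/s_r)^2\le2a_{\iota(r)}^2.$$

By (8), the remaining summands, if any, total at most $Ss_{r^*}^2\le16Sa_{\iota(r^*)}^2$. Hence $G(y)\le16S\|a\|^2$. Moreover $\|x_-\|\le\|a\|$, because $-x_-$ and $\nabla H(x)$ both have nonpositive entries. Thus $F(x)\le17S(\|a\|^2+\zeta^2)$, and (6) completes the proof. ∎

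**Lemma 9 (Hiding).** *Let $\iota$ be a uniformly random injection. Suppose a deterministic procedure chooses $x^1,\dots,x^T$, each as a function of the values and gradients of $H_\iota$ at the preceding points. With probability at least $3/4$, all these points are unfinished.*

*Proof.* Obtain $H_\iota^{(t)}$ from $H_\iota$ by replacing the brackets of $G$ with index $r>t$ by $1$. This function depends only on $\iota(1),\dots,\iota(t)$.

If $\iota(r)\notin J(x)$ for all $r\ge t$, then $H_\iota^{(t)}$ and $H_\iota$ have the same value and gradient at $x$. Indeed, either $\|x\|>4R$ and both vanish near $x$, or $\Psi$ and $\Psi'$ vanish at $x_{\iota(r-1)}/s_r$ for every $r>t$.

Consider a modified run $\bar x^1,\dots,\bar x^T$ in which query $t$ is answered using $H_\iota^{(t)}$. Then $\bar x^t$ depends only on $\iota(1),\dots,\iota(t-1)$. For $r\ge t$,

$$\Pr\big(\iota(r)\in J(\bar x^t)\big)\le\frac{B}{d_0-2T}\le\frac1{8T^2}.$$

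There are at most $2T^2$ such pairs $(t,r)$. With probability at least $3/4$, none of these events occurs. In that case, induction on $t$ shows that the modified and true runs coincide, and every point is unfinished. ∎

### C.3 Embedding the chain in a nested sum

Label the components by a map $\xi\mapsto c(\xi)\in[M]$ that takes every value equally often. Write $x=(x_{(1)},\dots,x_{(M)})\in(\mathbb R^{d_0})^M$, and draw independent uniform injections $\iota_1,\dots,\iota_M$. Given $\eta>0$, choose $\rho>0$ with $M\eta\rho^2S=\Delta_0$. Define

$$h_c(x):=\eta\rho^2H_{\iota_c}(x_{(c)}/\rho),\qquad f_\xi(x):=\eta\rho^2\sum_{c=1}^MP(x_{(c)}/\rho)+M\,h_{c(\xi)}(x).\tag{9}$$

The average is $f(x)=\eta\rho^2\sum_cF_{\iota_c}(x_{(c)}/\rho)$. It satisfies Assumption 1 and is $\eta(\lambda+2C_0)$-smooth.

**Lemma 10 (Direct sum).** *If an algorithm makes at most $MT/4$ queries in expectation on (9), then*

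$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\eta\Delta_0q^{2T}}{256\,S},\qquad\mathbb Ef(\hat x)\ge\frac{\Delta_0q^{2T}}4.$$

*Proof.* Let $Q_c$ be the number of queries to components labelled $c$. Fix $c$, the algorithm's random seed and all injections other than $\iota_c$. Only queries labelled $c$ depend on $\iota_c$, and each can be answered from one value and gradient of $H_{\iota_c}$.

List the points $x_{(c)}/\rho$ of these queries, followed by $\hat x_{(c)}/\rho$. Truncate the list to length $T$, padding with zeros if no further point is produced. Lemma 9 applies to this list. Averaging over what we fixed gives

$$\Pr\big(\hat x_{(c)}/\rho\text{ is unfinished}\big)\ge\tfrac34-\Pr(Q_c\ge T).$$

Since $\sum_c\Pr(Q_c\ge T)\le\frac1T\mathbb E\sum_cQ_c\le M/4$, the expected number of unfinished blocks is at least $M/2$. By Lemma 8(a), each contributes at least $\eta^2\rho^2q^{2T}/128$ to $\|\nabla f(\hat x)\|^2$ and at least $\eta\rho^2q^{2T}S/2$ to $f(\hat x)$. The other contributions are nonnegative. Substituting $M\eta\rho^2S=\Delta_0$ proves the lemma. ∎

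For $k=0,1,2,3$, let *labelling $k$* assign to component $(i,j)$ the label $1$, $i$, $j$ or $(i,j)$, respectively. It has $M=N_k$ labels.

**Lemma 11 (Similarity).** *If $\eta C_0\le\ell_k$, then (9) with labelling $k$ satisfies Assumptions 3 and 4.*

*Proof.* The terms involving $P$ are common to all components and cancel. Fix $x,x'$ and let $\nu_c:=D_{h_c}(x,x')$. These vectors lie in different blocks, so they are orthogonal and

$$V:=\sum_c\|\nu_c\|^2\le\ell_k^2\|x-x'\|^2.$$

The table lists the remaining parts of the gradient differences. Its last two columns bound the left sides of the assumptions, using that a variance is at most the corresponding second moment.

| $k$ | Part of $D_{f_{i,j}}$ | Part of $D_{f_i}$ | Assumption 3 | Assumption 4 |
|---|---|---|---|---|
| $0$ | $\nu_1$ | $\nu_1$ | $0$ | $0$ |
| $1$ | $n\nu_i$ | $n\nu_i$ | $nV$ | $0$ |
| $2$ | $m\nu_j$ | $\sum_j\nu_j$ | $0$ | $mV$ |
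| $3$ | $nm\,\nu_{(i,j)}$ | $n\sum_j\nu_{(i,j)}$ | $nV$ | $nmV$ |

In each row, the claim follows from the definition of $\ell_k$. ∎

### C.4 Proof for general nonconvex functions

*Proof of Theorem 2.* Let $\mathcal C$ be the cost of the algorithm. Lemma 7 gives $\mathcal C\ge N/16$.

Fix $k$ and put $\theta:=\ell_k\Delta_0/(2048C_0\epsilon)$. We show that $\mathcal C\ge N_k\theta/16$. If $\theta<1$, this follows from $N_k\le N$.

Otherwise, use labelling $k$ with

$$T=\lfloor\theta\rfloor,\qquad q=1,\qquad\lambda=0,\qquad\eta=\frac{\ell_k}{2C_0}.$$

The average is $\ell_k$-smooth, so by Lemma 11 the instances satisfy Assumptions 1–4. Here $S=2T$. If $\mathcal C\le N_kT/4$, Lemma 10 gives

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\ell_k\Delta_0}{1024C_0T}\ge2\epsilon,$$

a contradiction. Hence $\mathcal C>N_kT/4\ge N_k\theta/8$. Averaging the four bounds and $\mathcal C\ge N/16$ proves the theorem. ∎

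### C.5 Analysis under the Polyak–Łojasiewicz condition

*Proof of the lower bound in Theorem 3.* Again $\mathcal C\ge N/16$ by Lemma 7. Fix $k$ with $\ell:=\ell_k>0$. For each $T\ge1$, we choose the parameters in (9), with labelling $k$, so that Assumptions 1–5 hold and every algorithm of cost at most $N_kT/4$ satisfies

$$\mathbb E[f(\hat x)-f^{\inf}]\ge\frac{\Delta_0}4\exp\Big(-\frac{C_1\mu T}{\Lambda_\mu(\ell)}\Big)\tag{10}$$

for a universal $C_1$.

*Case 1: $\ell\ge272C_0\mu$.* Take $\lambda=0$, $\eta=\ell/(2C_0)$ and $q^2=1-68\mu/\eta\ge1/2$. Assumptions 1–4 hold as before. Since $S\le1/(1-q^2)=\eta/(68\mu)$, Lemma 8(b) gives $f^{\inf}=0$ and

$$f\le\frac{34S}\eta\|\nabla f\|^2\le\frac1{2\mu}\|\nabla f\|^2.$$

So Assumption 5 holds. Using $1-z\ge e^{-2z}$ on $[0,1/2]$ and $\Lambda_\mu(\ell)\le2\ell$, we get

$$q^2\ge\exp\big(-544C_0\mu/\Lambda_\mu(\ell)\big).$$

The second bound of Lemma 10 now gives (10).

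*Case 2: $\ell<272C_0\mu$.* Take

$$\eta=\frac{\min\{\ell,\mu\}}{3C_0},\qquad\lambda=\frac\mu\eta+C_0,\qquad q=\frac1{8\lambda}.$$

Then $\eta C_0\le\ell$, $\eta(\lambda+2C_0)\le2\mu\le L$ and $\eta(\lambda-C_0)=\mu$. Thus $f$ is $2\mu$-smooth and $\mu$-strongly convex, and Assumptions 1–5 hold.

Smoothness gives $f-f^{\inf}\ge\|\nabla f\|^2/(4\mu)$. We also have $q\le1/64$, $S\le2$ and $\eta/\mu\ge8q$. The first bound of Lemma 10 therefore yields

$$\mathbb E[f(\hat x)-f^{\inf}]\ge\frac{\Delta_0q^{2T+1}}{256}\ge\frac{\Delta_0}4q^{4T}.$$

Finally, $1/q\le32C_0(1+\mu/\ell)$ and $\mu/\ell>1/(272C_0)$. Hence $\log(1/q)=O(\log(1+\mu/\ell))=O(\mu/\Lambda_\mu(\ell))$, which proves (10).

To conclude, put

$$\theta:=\frac{\Lambda_\mu(\ell)}{4C_1\mu}\log\frac{\Delta_0}\epsilon.$$

If $\theta\ge1$, take $T=\lfloor\theta\rfloor$. The right side of (10) is then at least $\frac\epsilon4(\Delta_0/\epsilon)^{3/4}\ge2\epsilon$, so $\mathcal C\ge N_k\theta/8$. If $\theta<1$, Lemma 7 gives $\mathcal C\ge N_k\theta/16$. Combining these bounds over $k$ with $\mathcal C\ge N/16$ proves the theorem. ∎

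## Appendix D: Hierarchies of arbitrary depth

For $I\subseteq[K]$, define a sampling $\mathcal S_I$ by descending from the root. At a depth $a\in I$, keep all children of every kept node. At a depth $a\notin I$, keep one uniform child of every kept node, independently. This keeps $N_{I\cap[a]}$ nodes at depth $a$, and $N_I$ leaves in total.

**Lemma 12.** *Under (3), $\mathcal S_I$ is a sampling with $\sigma^2=\sum_{a\notin I}\delta_a^2/N_{I\cap[a]}$.*

*Proof.* Let $Z_a$ be the average of $D_{f_u}(x,y)$ over the kept nodes of depth $a$. This sequence is a martingale starting at $D_f(x,y)$, and $Z_a=Z_{a-1}$ for $a\in I$.

For $a\notin I$, the increment is an average of $N_{I\cap[a]}$ conditionally independent centered vectors. All nodes of depth $a-1$ are equally likely to be kept. By (3),

$$\mathbb E\|Z_a-Z_{a-1}\|^2\le\frac{\delta_a^2}{N_{I\cap[a]}}\|x-y\|^2.$$

Summing over $a$ proves the claim. ∎

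*Proof of Theorem 4, upper bounds.* Start from $I_K=[K]$. For $r=K,\dots,1$, choose $a_r\in I_r$ minimizing $\delta_a/\sqrt{N_{I_r\cap[a]}}$, and set $I_{r-1}=I_r\setminus\{a_r\}$. Use the plan with $b_p=N_{I_p}$ and $\mathcal S_p=\mathcal S_{I_p}$. Set $\alpha_p=0$ exactly when $\ell_{I_{p+1}}=L$.

Enlarging $I$ cannot increase $\ell_I$. So if $\alpha_p=1$, then $\ell_{I_r}<L$ for all $r>p$, and therefore $\delta_{a_r}^2=N_{I_r\cap[a_r]}\ell_{I_r}^2$. Lemma 12 and $I_p\subseteq I_r$ give

$$b_p\sigma_p^2=\sum_{r>p}N_{I_p\setminus[a_r]}\,\delta_{a_r}^2\le\sum_{r>p}b_r\ell_{I_r}^2.$$

For either value of $\alpha_p$, it follows that $\omega_p\le\sum_{r>p}\sqrt{b_r/b_{p+1}}\,\ell_{I_r}$. By Lemma 3 and $b_{p+1}/b_r\le2^{-(r-p-1)}$,

$$A_\mu\le\sum_{r=1}^Kb_r\Lambda_\mu(\ell_{I_r})\sum_{p<r}\sqrt{b_{p+1}/b_r}\le4K\mathcal M_\mu.$$

Since $L\le\mathcal M_\mu$, the stepsize $\gamma=1/(13K\mathcal M_\mu)$ is admissible in Lemma 5. Theorem 1 and the argument of Appendix B.3 apply with exact initialization. Each iteration costs at most $2K+1$ gradients, which gives both upper bounds.

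*Lower bounds.* Fix $I$ with $\ell_I>0$. In (9), label the leaf $(i_1,\dots,i_K)$ by $(i_a)_{a\in I}$, so that $M=N_I$. Suppose $\eta C_0\le\ell_I$, and define $\nu_c$ and $V\le\ell_I^2\|x-x'\|^2$ as in Lemma 11.

For a node $u$ of depth $a$, the part of $D_{f_u}$ not involving $P$ is $N_{I\cap[a]}\sum_c\nu_c$, where the sum runs over the labels occurring below $u$. If $a\notin I$, this equals the corresponding vector for $u^-$. If $a\in I$, orthogonality shows that its average squared norm is $N_{I\cap[a]}V\le\delta_a^2\|x-x'\|^2$. This second moment bounds the left side of (3), so (3) holds.

Lemmas 7 and 10 do not depend on the tree. The arguments of Appendices C.4 and C.5 therefore apply with $(N_I,\ell_I)$ in place of $(N_k,\ell_k)$. Maximizing over $I$ proves both lower bounds. ∎
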